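# Efficient Learnability with Indirect Supervision Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomially many indirect annotations suffice to learn a linear classifier once different labels induce separated annotation distributions, even if the transition matrix is not invertible. We ask when this learning can also be efficient. Our main result is a statistical query lower bound that applies to *every* transition matrix. With $c$ labels and a matrix of rank $r$, learning linear classifiers in $\mathbb R^d$ costs $\exp(\Omega(\min\{d,\ c/(r\log c)\}))$, even with an inverse-polynomial margin and a known transition. An algorithm shows that the dependence of the exponent on $c/r$ is correct up to a square and logarithmic factors. We then prove a dichotomy: a fixed transition preserves efficient statistical query learnability if and only if it is invertible, and otherwise the loss is exponential. Finally, assuming the hardness of LWE, we rule out all polynomial-time learners for a basic case of joint supervision.

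## 1 Introduction

We consider multiclass classification in which the gold label is hidden and the learner sees an annotation drawn from it through a transition matrix. Noisy labels, candidate sets and partially annotated structures all have this form.

When the matrix is invertible, annotations give unbiased estimates of gold-label statistics, and standard algorithms can be reused [15, 20, 22]. Wang, Ning and Roth [24] showed that invertibility is statistically unnecessary. It can be replaced by *separation*, which only asks that the rows of the matrix be far from each other. This matters most for large label spaces, since $c$ labels can be well separated by $O(\log c)$ annotation values.

Their learner is an empirical risk minimizer, so it leaves open whether this extra generality is available to efficient algorithms. Hardness results are known for specially constructed matrices [7, 10]. They leave room for the hope that a generic or well-designed compressed annotation is efficient. We show that, for statistical query learners, none is.

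Our contributions are as follows.

1. We define the *redundancy* of a transition, and prove for every transition that learning linear classifiers has cost exponential in the redundancy, up to a logarithmic factor (Theorem 4.2). We complement this with an algorithm (Proposition 4.3).
2. We prove that invertibility is necessary and sufficient for preserving efficient statistical query learnability. This holds for general hypothesis classes, and also for linear classifiers whose outputs have several parts (Theorem 5.1).
3. We prove that two noise-free annotators who jointly determine the label do not suffice for any polynomial-time learner, assuming LWE (Theorem 5.3).

The appendix contains all proofs.

## 2 Related Work

**Frameworks for Indirect Supervision.** Statistical guarantees are known for superset annotations with small ambiguity degree [6, 18] and for general separated transitions [24]. The general efficient methods invert the transition. They include Kearns's simulation of statistical queries [15], corrected losses [20, 22], and the reduction for information-preserving coarse labels [12]. Theorem 5.1 is a converse to this line of work.

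**Hardness for Specific Transitions.** The closest work is by Diakonikolas, Ma, Ren and Tzamos [10]. They prove superpolynomial statistical query lower bounds for linear classifiers, using noise matrices in which one row is a convex combination of the others. Diakonikolas, Iakovidis, Kane and Zarifis [7] construct particular noisy-label and partial-label transitions that require cost $d^{\Omega(c)}$ under Gaussian inputs. In both papers the matrix is chosen to suit the hard instance. Here the matrix is arbitrary, and the instance has to be built from its rank structure alone.

**Techniques.** Like those papers, we hide a moment-matching distribution in a random direction, following [9]. To construct this distribution we combine row reweighting [4], the random sampling argument for subspaces of $\ell_1$ [23, 5], and Freud's weighted Markov inequality [13]. Our algorithm uses rational approximation of the sign function, as in [1, 16, 2]. Our cryptographic reduction uses the passage from LWE to continuous LWE [3, 14], applied at two frequencies.

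## 3 Preliminaries

The label space is $[c]$ with $c\ge2$, and the annotation space is $[s]$. A *transition* is a row-stochastic $c\times s$ matrix $T$ with rows $T_1,\dots,T_c$. An example consists of an instance $X\sim D$ and an annotation $O\sim T_Y$, where $Y=h_0(X)$ is the gold label. The *accuracy* of a classifier $h$ is $\mathbb P(h(X)=Y)$, and its *risk* is one minus its accuracy.

We call $T$ *invertible* if its rows are linearly independent. The learner always knows $T$. Our lower bounds therefore apply to any class of unknown or instance-dependent transitions that contains $T$.

A *linear classifier* is $h(x)=\arg\max_y\langle W_y,x\rangle$. It has *margin* $\gamma\in(0,1]$ under $D$ if all $|W_y|\le1$ and, almost surely, $|X|\le1$ and $\langle W_Y-W_y,X\rangle\ge\gamma$ for all $y\ne Y$. Here $|\cdot|$ is the Euclidean norm.

A *statistical query (SQ) learner* [15] adaptively chooses functions $\psi(x,o)\in[-1,1]$. For each one, an oracle returns $\mathbb E\,\psi(X,O)$ up to an additive tolerance. The learner has *cost* $M$ if it makes at most $M$ queries, each with tolerance at least $1/M$. It may use randomness and unlimited computation, and it may output any classifier. It *learns* a class if its expected risk is at most $\varepsilon$ for every target, distribution and valid oracle.

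The following baseline is known.

**Proposition 3.1.** *With gold labels, linear classifiers with margin $\gamma$ are learnable with cost and time $\mathrm{poly}(c,d,1/\gamma,1/\varepsilon)$. If $TV=I$, a gold-label query of tolerance $\tau$ can be answered by one annotation query of tolerance $\tau/\max_o\sum_y|V_{oy}|$.*

The first statement is subgradient descent on the multiclass hinge loss, whose subgradients are bounded expectations [11]. For the second, replace $\psi(x,y)$ by $\sum_yV_{oy}\psi(x,y)$ and rescale.

## 4 General Lower Bound

This section bounds the cost of learning by a quantity that measures how far a transition is from being invertible.

**Definition 4.1 (Redundancy).** The *redundancy* of $T$ is
$$\rho(T)=\max_{\emptyset\ne J\subseteq[c]}\frac{|J|}{\dim\operatorname{span}\{T_y:y\in J\}}.$$

We have $\rho(T)=1$ exactly when $T$ is invertible, and always $\rho(T)\ge c/\operatorname{rank}T\ge c/s$.

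**Theorem 4.2.** *There are absolute constants $\kappa,C>0$ with the following property. Let $T$ be any transition, and let $K$ be an integer with*
$$1\le K\le\kappa\min\Big\{\frac{\rho(T)}{\log 2c},\ d\Big\}.$$
*For every SQ learner of cost at most $(\kappa d/K)^{K/16}$, there are a linear classifier on $\mathbb R^d$, a distribution under which it has margin $(cd)^{-2}$, and a valid oracle, such that the learner's expected accuracy is at most $C/\sqrt K$.*

For a fixed matrix of large redundancy, the theorem gives cost $d^{\Omega(\rho/\log c)}$. When $\rho\ge d\log 2c$, it gives cost $2^{\Omega(d)}$ even for accuracy $1\%$. With gold labels, the same instances have polynomial cost. The theorem makes no assumption on the distances between rows, so better separation does not help.

The proof has three steps.

- After rescaling the rows, we split the labels into about $\rho/\log c$ disjoint groups, each of which approximates the geometry of the whole matrix.
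- We place these groups side by side along a line. We then weight the labels so that, conditioned on any annotation, the position has exactly the first $K$ moments of a Gaussian.
- We hide the line in a random direction.

The next result shows that the dependence on $c/s$ is close to the best possible.

**Proposition 4.3.** *For all $c\ge2$ and $s\ge3$ there is a transition with at most $s$ annotation values from which linear classifiers with margin $\gamma$ are learnable with cost and time*
$$\exp\Big(O\big(\lceil c/s\rceil^2\log^3(cd/(\gamma\varepsilon))\big)\Big).$$

In particular, let $c\le\mathrm{poly}(d)$ and $\gamma=(cd)^{-2}$. Some transition with $s\ge3$ values permits quasi-polynomial cost *if and only if* $s\ge c/\mathrm{polylog}(d)$.

**Example 4.4.** Each of the following transitions satisfies the concentration condition of [24, Proposition 5.5], so polynomially many examples suffice statistically.

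1. *Output codes.* Give the labels binary codewords of length $O(\log c)$ and relative distance $1/3$. The annotation reveals a random position and its bit. Then $\rho=\Omega(c/\log c)$, and with $c=d^2$ the cost is $2^{\Omega(d)}$.
2. *Superset annotations.* Let the labels be the points of $\mathbb F_q^2$. The annotation is the line through $Y$ in a direction chosen uniformly from $L\ge2$ fixed directions. It always contains $Y$, and its ambiguity degree is $1/L$. There are $Lq$ such lines, so $\rho\ge q/L$. Taking $L\approx\sqrt q$ and $d=c$ gives ambiguity degree about $c^{-1/4}$ and cost $\exp(c^{\Omega(1)})$.
3. *Partial annotations.* Let $Y\in\{0,1\}^\ell$, and reveal a uniformly random set of $j$ coordinates, where $1\le j\le(1/2-\delta)\ell$. Each column of $T$ is a polynomial in $y$ of degree at most $j$, so $\rho\ge e^{2\delta^2\ell}$. For fixed $\delta>0$, the cost is $2^{\Omega(d)}$ already for some $\ell=O(\log d)$.

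## 5 Invertibility

We first show that a single linear dependency among the rows is enough to lose efficiency. We then turn to joint supervision.

### 5.1 Learning by Inversion

Suppose the output has $\ell$ parts, $Y\in[c]^\ell$, and each part is annotated independently through $T$. The resulting transition is $T^{\otimes\ell}$. A linear classifier then has one weight vector for each of the $c^\ell$ outputs.

**Theorem 5.1 (Dichotomy).** *For every fixed transition $T$, the following are equivalent.*

- **[E1]** *$T$ is invertible.*
- **[E2]** *Linear classifiers with outputs in $[c]^\ell$ and margin $\gamma$ are learnable from $T^{\otimes\ell}$ with cost $\mathrm{poly}(d,c^\ell,1/\gamma,1/\varepsilon)$.*
- **[E3]** *Every sequence of classes $\mathcal H_n\subseteq[c]^{\{0,1\}^n}$ that is learnable from gold labels with cost $\mathrm{poly}(n,1/\varepsilon)$ is learnable from $T$ with cost $\mathrm{poly}(n,1/\varepsilon)$.*

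*Moreover, suppose $T$ is not invertible, and let $\varepsilon=1/10$. Then the cost in [E2] is $2^{\Omega(d)}$ for some $\ell=O_T(\log d)$ and $\gamma=d^{-O_T(1)}$. The cost in [E3] is $2^{\Omega(n)}$ for some classes of size $2^n$.*

**Example 5.2.** Example 5.3 of [24] uses the rows $(0.1,0.9)$, $(0.5,0.5)$ and $(0.9,0.1)$ to show that learning is possible without invertibility. This transition fails both [E2] and [E3].

So does the transition in which the label is a pair of bits and the annotator reveals one of the two at random. It has four rows and rank three. No row is a convex combination of the others, so it lies outside the condition used in [10].

### 5.2 Hardness of Joint Supervision

Weak signals can be combined so that every pair of labels is separated by one of them [24, Section 5.3]. In the simplest case the label is a pair $(Y_1,Y_2)$. Each example goes to one of two annotators, chosen uniformly, and annotator $i$ returns $(i,Y_i)$ without noise. For this transition we can go beyond statistical queries.

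We use the following form of the Learning with Errors assumption. Let $\mathbf s$ be uniform on $\{\pm1\}^n$. For every constant $A$, no polynomial-time algorithm has constant advantage in distinguishing independent samples
$$(a,\ \langle\mathbf s,a\rangle+e\bmod1),\qquad a\sim\mathrm{Unif}[0,1)^n,\quad e\sim N(0,n^{-2A}),$$
from uniform samples. This follows from standard decisional LWE with polynomial moduli [19, 14]; see also [8]. As usual, real numbers are given to $\mathrm{poly}(n)$ bits.

**Theorem 5.3.** *Assume LWE. Let $p=2n^2$, let the labels be $\mathbb Z_p\times\mathbb Z_{p+1}$, and let $X=(\xi,1)$ with $\xi\sim N(0,I_n)$. No polynomial-time algorithm learns linear classifiers from the two annotators above to any positive constant expected accuracy. This holds even if it may output any efficiently evaluable classifier.*

If both annotators see the same instances, linear programming solves this problem. Splitting the instances between them keeps the sample complexity polynomial but makes the problem intractable.

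## 6 Conclusion and Future Work

Separation concerns distances between the rows of a transition, and it controls the number of examples. Efficient learning is also constrained by linear dependencies among the rows. In the SQ model, every highly redundant transition is expensive, and exactly the invertible transitions preserve efficient learnability.

The results have limits. Apart from Theorem 5.3, the lower bounds concern SQ learners. The class used for [E3] is non-explicit, and its gold-label learner is efficient in queries and tolerance only. Proposition 4.3 concerns a designed transition, and we do not claim that small redundancy makes every transition easy. It remains open to classify the cost of linear classifiers for each single fixed matrix, that is, for $\ell=1$.

## Broader Impact

This work is theoretical. It suggests that designers of annotation schemes should examine the rank of the transition as well as its separation.

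## 7 Appendix

Throughout, $C,C_1,C_2,\dots$ are absolute constants, and $C$ may change from line to line. We write $t_+=\max\{t,0\}$, and $\varphi$ is the standard Gaussian density.

### 7.1 Proof of Theorem 4.2

We need four lemmas. The first is the standard SQ argument.

**Lemma 7.1.** *Let $\theta$ index a random target and distribution, and let $P_\theta\psi$ be the resulting mean of a query $\psi$. Suppose there are numbers $P_0\psi$ with $\mathbb E_\theta|P_\theta\psi-P_0\psi|\le\zeta$ for every $\psi$. Suppose also that every fixed classifier has accuracy at most $a$ on average over $\theta$. Then every learner of cost $M$ has expected accuracy at most $a+M^2\zeta$ for some $\theta$ and some valid oracle.*

*Proof.* The oracle answers $P_0\psi$ whenever this answer is valid. Fix the learner's randomness, and run it with the answers $P_0\psi$. This gives at most $M$ queries and one classifier, none depending on $\theta$. By Markov's inequality, each answer is invalid with probability at most $M\zeta$. If all are valid, the learner outputs that fixed classifier. ∎

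The second lemma rescales the rows so that none has large leverage. It is a form of the reweighting theorem of [4], and we include a proof. Write $\rho=\rho(T)$ and $\alpha=2/\rho$, and treat the rows as column vectors.

**Lemma 7.2.** *There are a nonempty set $J\subseteq[c]$ and numbers $a_y>0$, $y\in J$, such that the following holds. Let $E=\operatorname{span}\{T_y:y\in J\}$ and $\Sigma=\sum_{y\in J}a_y^2T_yT_y^{\mathsf T}$, and put $v_y=\Sigma^{-1/2}a_yT_y$, with the inverse taken on $E$. Then*
$$\sum_{y\in J}v_yv_y^{\mathsf T}=I_E,\qquad |v_y|^2\le\alpha .$$

*Proof.* Let $J_0$ attain the maximum in Definition 4.1, so that its rows have rank $r=|J_0|/\rho$. For $\lambda>0$ and $t\in(-\infty,0]^{J_0}$, put
$$\Sigma_t=\sum_{y\in J_0}e^{t_y}T_yT_y^{\mathsf T},\qquad F(t)=\alpha\sum_yt_y-\log\det(\lambda I+\Sigma_t).$$
Since $F(t)\to-\infty$ as $\min_yt_y\to-\infty$, the function $F$ attains its maximum. Its partial derivatives are $\alpha-l_y$, where $l_y=e^{t_y}T_y^{\mathsf T}(\lambda I+\Sigma_t)^{-1}T_y$.

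At a maximizer we therefore have $l_y\le\alpha$, with equality when $t_y<0$. Since $\sum_yl_y\le r$, at most $r/\alpha=|J_0|/2$ coordinates are negative. The inequality $l_y\le\alpha$ is equivalent to
$$e^{t_y}T_yT_y^{\mathsf T}\preceq\alpha(\lambda I+\Sigma_t).$$

Let $\lambda\to0$ along a sequence on which each $e^{t_y}$ converges, and call the limit $a_y^2$. At least half of the limits equal $1$. Take $J=\{y:a_y>0\}$. In the limit, $a_y^2T_yT_y^{\mathsf T}\preceq\alpha\Sigma$, which gives $|v_y|^2\le\alpha$. ∎

Define
$$u=\sum_{y\in J}v_y,\qquad A=\sum_{y\in J}a_y,\qquad \|z\|=\sum_{y\in J}|\langle z,v_y\rangle|\quad(z\in E).$$
The third lemma finds many disjoint groups that approximate the whole configuration. Its proof follows [23, 5].

**Lemma 7.3.** *There is an absolute constant $\kappa_1>0$ such that, if $1\le m\le\kappa_1\rho/\log2c$, there are disjoint sets $G_1,\dots,G_m\subseteq J$ with*
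$$\Big|2m\sum_{y\in G_j}\langle z,v_y\rangle_+-\sum_{y\in J}\langle z,v_y\rangle_+\Big|\le\frac{\|z\|}4\qquad\text{for all }j\text{ and all }z\in E.\tag{1}$$

*Proof.* Assign each label of $J$ independently and uniformly to one of $2m$ groups. Fix one group, with membership indicators $\chi_y$. Let $\Delta$ be the supremum of the left side of (1) over $\|z\|\le1$.

Symmetrization and the contraction principle [17, Theorem 4.12] give
$$\mathbb E\Delta\le4\,\mathbb E\sup_{\|z\|\le1}|\langle z,e\rangle|,\qquad e=2m\sum_y\epsilon_y\chi_yv_y,$$
where the $\epsilon_y$ are independent random signs. Since $\sum_yv_yv_y^{\mathsf T}=I_E$,
$$|\langle z,e\rangle|=\Big|\sum_y\langle z,v_y\rangle\langle v_y,e\rangle\Big|\le\|z\|\max_y|\langle v_y,e\rangle|.$$

Each $\langle v_y,e\rangle$ is a sum of independent centered terms bounded by $2m\alpha$. Its variance is $2m\sum_{y'}\langle v_y,v_{y'}\rangle^2=2m|v_y|^2\le2m\alpha$. Bernstein's inequality gives
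$$\mathbb E\Delta\le C\big(\sqrt{m\alpha\log2c}+m\alpha\log2c\big)\le1/8$$
when $\kappa_1$ is small. So each group satisfies (1) with probability at least $1/2$, and for some assignment at least $m$ groups do. ∎

We record three consequences of (1). Applying it to $z$ and $-z$ gives
$$2m\sum_{y\in G_j}|\langle z,v_y\rangle|\le\tfrac32\|z\|.\tag{2}$$
Since $\langle z,u\rangle=2\sum_{y\in J}\langle z,v_y\rangle_+-\|z\|$,
$$\langle z,u\rangle\le4m\sum_{y\in G_j}\langle z,v_y\rangle_+-\tfrac12\|z\|.\tag{3}$$
Finally, the rows of $T$ sum to one, so $z=\Sigma^{1/2}\mathbf 1$ satisfies $\langle z,v_y\rangle=a_y$. Writing $A_j=\sum_{y\in G_j}a_y$, we get
$$\tfrac34A\le2mA_j\le\tfrac54A.\tag{4}$$

We also need two facts about real polynomials $P$ of degree at most $K$. With $R=4\sqrt K$,
$$\int|P'|\varphi\le C_1\sqrt K\int|P|\varphi,\qquad\int_{|t|>R}|P|\varphi\le\frac1{20}\int|P|\varphi.\tag{5}$$
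The first is Freud's inequality [13]. For the second, hypercontractivity gives $(\int P^2\varphi)^{1/2}\le e^K\int|P|\varphi$ [21, Chapters 9 and 11]. Cauchy–Schwarz then bounds the tail by $e^{K-R^2/4}\int|P|\varphi\le e^{-3}\int|P|\varphi$.

Put $m=\lceil C_2K\rceil$ and $\delta=2R/m$, where $C_2$ is large enough that
$$R\delta\le\log2,\qquad 6C_1\delta\sqrt K\le1/4.$$
Then $\delta=\Theta(1/\sqrt K)$, and Lemma 7.3 applies when $\kappa$ is small. The last lemma builds the one-dimensional instance.

**Lemma 7.4.** *There is a partition of $[-R,R]$ into intervals $I_y$, indexed by distinct labels and with lengths in $[\delta/(2c),\delta]$, together with a distribution $\pi$ on those labels, such that the following holds. Draw $Y\sim\pi$. Given $Y$, draw $t$ uniformly from the middle half of $I_Y$, and independently draw $O\sim T_Y$. Then $t$ has density at most $20\varphi$, and*
$$\mathbb E[P(t)\mid O]=\int P\varphi\qquad\text{whenever }\deg P\le K.$$

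*Proof.* Cut $[-R,R]$ into cells $\Omega_1,\dots,\Omega_m$ of length $\delta$, and let $g_j=\int_{\Omega_j}\varphi$. The density $\varphi$ varies by a factor of at most $2$ on a cell, so $g_j\le2\delta\varphi(t)$ for all $t\in\Omega_j$.

Cut $\Omega_j$ into intervals $I_y$, $y\in G_j$, of lengths
$$\frac\delta2\Big(\frac{a_y}{A_j}+\frac1{|G_j|}\Big).$$
Let $\nu_y$ be the uniform distribution on the middle half of $I_y$. For a polynomial map $Q:\mathbb R\to E$ of degree at most $K$, put $b_y(Q)=\int\langle Q,v_y\rangle\,d\nu_y$.

We claim that there are weights $w_y\in[0,4mg_j]$, for $y\in G_j$, such that
$$\sum_j\sum_{y\in G_j}w_yb_y(Q)=\int\langle Q,u\rangle\varphi\qquad\text{for all such }Q.\tag{6}$$
As $w$ ranges over this box, the left side ranges over a compact convex set of linear functionals of $Q$. By the separation theorem, it suffices to show for each $Q$ that
$$\int\langle Q,u\rangle\varphi\le\sum_j4mg_j\sum_{y\in G_j}b_y(Q)_+.\tag{7}$$

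For $t\in\Omega_j$ and $y\in G_j$ we have
$$\langle Q(t),v_y\rangle_+\le b_y(Q)_++\int_{\Omega_j}|\langle Q',v_y\rangle|.$$
By (3) and then (2),
$$\langle Q(t),u\rangle\le4m\sum_{y\in G_j}b_y(Q)_++3\int_{\Omega_j}\|Q'\|-\tfrac12\|Q(t)\|.$$
For $|t|>R$ we use $\langle Q(t),u\rangle\le\|Q(t)\|$. Integrating against $\varphi$, the left side of (7) exceeds the right side by at most
$$6\delta\int\|Q'\|\varphi-\frac12\int_{|t|\le R}\|Q\|\varphi+\int_{|t|>R}\|Q\|\varphi .$$
The function $\|Q\|$ is a sum of absolute values of scalar polynomials, so (5) applies term by term. The last display is therefore at most
$$\Big(\frac14-\frac{19}{40}+\frac1{20}\Big)\int\|Q\|\varphi\le0.$$
This proves (7), and hence (6).

Put $\pi_y=w_ya_y/A$ and $q=\sum_{y\in J}a_yT_y/A$. Take $Q(t)=P(t)z$ in (6) for all $z\in E$, and apply $\Sigma^{1/2}$ to the resulting vector identity. This gives
$$\sum_y\pi_yT_y\int P\,d\nu_y=q\int P\varphi.$$
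The case $P=1$ shows that $\pi$ is a probability distribution and that $O\sim q$. The general case is the moment identity.

Finally, by (4), the density of $t$ on $I_y\subseteq\Omega_j$ is at most
$$\frac{4mg_ja_y}{A}\cdot\frac{4A_j}{\delta a_y}\le\frac{10g_j}\delta\le20\varphi(t).\qquad∎$$

*Proof of Theorem 4.2.* Let $n=d-1$. Since $d\ge1/\kappa$, we may assume $n\ge10$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^n$. Draw $(Y,t,O)$ as in Lemma 7.4, and set
$$\xi=t\theta+\xi^\perp,\qquad X=(\xi,1)/(2d),$$
where $\xi^\perp$ is an independent standard Gaussian in $\theta^\perp$.

The hard distribution is this one conditioned on $|\xi^\perp|\le n$. The conditioning preserves the transition and ensures $|X|\le1$. It changes the law by at most $e^{-n}$ in total variation. We may therefore estimate queries and accuracies without conditioning, extending them arbitrarily outside the unit ball, and add $2e^{-n}$ at the end.

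*Margin.* Number the labels of Lemma 7.4 from left to right, and let $z_1<z_2<\cdots$ be the cut points between their intervals. Give label $i$ the score
$$S_i(t)=\sum_{k<i}(t-z_k),\tag{8}$$
and give unused labels the score $-1$. On the middle half of $I_i$, label $i$ wins by at least $\delta/(8c)$. Each score is linear in $(\xi,1)$, with a coefficient vector of norm at most $c(1+R)$. The margin is thus at least
$$\frac{\delta}{16c^2d(1+R)}\ge\frac1{Cc^2dK}\ge(cd)^{-2}.$$

*Queries.* Let $P_0$ be the law under which $\xi\sim N(0,I_n)$ and $O\sim q$ are independent. The likelihood ratio of $P_\theta$ with respect to $P_0$ is $f_O(\langle\theta,\xi\rangle)$, where $f_o\varphi$ is the density of $t$ given $O=o$.

Expand the bounded function $f_o$ in the orthonormal Hermite polynomials $H_i$. By Lemma 7.4,
$$f_o=1+\sum_{i>K}\hat f_o(i)H_i,\qquad \hat f_o(i)=\mathbb E[H_i(t)\mid O=o].$$
Cramér's inequality $|H_i(t)|\le2e^{t^2/4}$ and $|t|\le R$ give $|\hat f_o(i)|\le2e^{4K}$.

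Let $F_\theta=f_O(\langle\theta,\xi\rangle)-1$. For an independent copy $\theta'$, put $r=\langle\theta,\theta'\rangle$. Then
$$|\langle F_\theta,F_{\theta'}\rangle_{P_0}|=\Big|\sum_oq_o\sum_{i>K}\hat f_o(i)^2r^i\Big|\le4e^{8K}\frac{|r|^K}{1-|r|}.$$
The density of $r$ is proportional to $(1-r^2)^{(n-3)/2}$. Hence $\mathbb Er^{2K}\le(2K/n)^K$ and $\mathbb E(1-|r|)^{-2}\le C$.

For a query $\psi$, let $\sigma_\theta$ be the sign of $\langle\psi,F_\theta\rangle_{P_0}$. Two applications of Cauchy–Schwarz give
$$\mathbb E_\theta|P_\theta\psi-P_0\psi|=\langle\psi,\mathbb E_\theta\sigma_\theta F_\theta\rangle_{P_0}\le\big(\mathbb E|\langle F_\theta,F_{\theta'}\rangle_{P_0}|\big)^{1/2}\le(CK/d)^{K/4}.\tag{9}$$

*Accuracy.* A fixed classifier $h$ is correct only if $\langle\theta,\xi\rangle\in I_{h(X)}$, where the interval of an unused label is empty. Under $P_\theta$, the density of $\xi$ is at most $20$ times the Gaussian density. For fixed $\xi$ and random $\theta$, the density of $\langle\theta,\xi\rangle$ is at most $\sqrt n/|\xi|$. So the average accuracy of $h$ is at most
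$$20\,\delta\,\mathbb E_{\xi\sim N(0,I_n)}\big[\sqrt n/|\xi|\big]\le C/\sqrt K.$$

Now apply Lemma 7.1 with $\zeta=(CK/d)^{K/4}+2e^{-n}$. We have $M^2\le(\kappa d/K)^{K/8}\le e^{\kappa d/8}$. For small $\kappa$ this gives $M^2\zeta\le C2^{-K}$, and the theorem follows. ∎

### 7.2 Proof of Proposition 4.3

*The transition.* Split the labels into at most $\lfloor s/3\rfloor$ nonempty groups of size at most $m=\lceil c/\lfloor s/3\rfloor\rceil$. If $Y$ is the $j$th label of its group, the annotation consists of the group and a variable $U\sim\mathrm{Binomial}(2,j/m)$. The function
$$l_i(U)=\mathbb 1\{U=2\}-(i/m)U+(i/m)^2$$
takes values in $[-1,1]$ and has conditional mean $(j-i)^2/m^2$.

Fix $\beta\in(0,1)$. We first learn the label within each group $G$.

*Polynomial weights.* Let $L=\lceil\log_2(2/\gamma)\rceil$ and $r=\lceil\log_9(4m/\beta)\rceil$, and put
$$B(t)=\prod_{k=0}^L(t+2^{1-k})^r.$$
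Every $t\in[\gamma,2]$ lies in some interval $[2^{-k},2^{1-k}]$, so $|B(-t)|\le3^{-r}B(t)$.

Let $S_i(x)$ be the target's scores for the labels in $G$. Define
$$N_{ij}=B(S_i-S_j)^2+B(S_j-S_i)^2,\qquad F=\prod_{i<j}N_{ij},\qquad F_i=F\prod_{j\ne i}\frac{B(S_i-S_j)^2}{N_{ij}}.$$
Each $F_i$ is a sum of squares of polynomials in $x$, and has degree at most $m^2r(L+1)$.

Suppose the gold label is the $j$th label of $G$. Then $F_j\ge F/2$, and $F_i\le9^{-r}F$ for $i\ne j$. Hence
$$\sum_iF_i\cdot\big(\beta-(j-i)^2/m^2\big)\ge\beta F/4.\tag{10}$$

Let $\Phi(x)$ be the vector of monomials up to this degree, scaled by a fixed factor so that $|\Phi|\le1$ on the unit ball. Write $F_i=\Phi^{\mathsf T}\Gamma_i\Phi$, where $\Gamma_i\succeq0$ comes from expanding the sum of squares. Put
$$\Lambda=\exp\big(Cm^2\log^3(cd/(\gamma\beta))\big).$$
For large $C$, this bounds the dimension of $\Phi$, each $\operatorname{tr}\Gamma_i$, and $m/\beta^2$. It also bounds $1/F$, because $N_{ij}\ge B(0)^2$.

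*The algorithm.* Maintain a set $Z$ of instances that have not been assigned a label, initially the whole space. While $\mathbb P(X\in Z,Y\in G)\ge\beta$, inequality (10) shows that one of the matrices
$$M_i=\mathbb E\big[\mathbb 1\{X\in Z,Y\in G\}\,(\beta-l_i(U))\,\Phi\Phi^{\mathsf T}\big]$$
has an eigenvalue of at least $1/(4\Lambda^3)$. The entries of $M_i$ are statistical queries, since the group is observed. By estimating them, we find an index $i$ and a unit vector $p$ with $p^{\mathsf T}M_ip\ge\lambda:=1/(8\Lambda^3)$.

The function $\langle p,\Phi\rangle^2$ is uniformly within $\lambda/4$ of an average of $O(1/\lambda)$ indicators of its superlevel sets. By querying each of these sets, we find one, $Z'$, with
$$\mathbb E\big[\mathbb 1\{X\in Z\cap Z',\,Y\in G\}\,(\beta-l_i(U))\big]\ge\lambda/4.$$
The event in this indicator therefore has probability at least $\lambda/4$. Conditioned on it, the label differs from the $i$th label of $G$ with probability at most $m^2\beta$.

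Assign that label to $Z\cap Z'$, and remove $Z'$ from $Z$. Stop when a query of tolerance $\beta$ reports remaining mass below $2\beta$. This happens within $4/\lambda$ rounds.

Doing this for every group gives a function of $(X,O)$ that equals $Y$ except with probability $m^2\beta+3c\beta\le4c^2\beta$. Use it in place of $Y$ in the gold-label learner of Proposition 3.1. If that learner has cost $M_0$, then $\beta=1/(16c^2M_0)$ and tolerance $1/(2M_0)$ make every simulated answer valid. The total cost and time are $\mathrm{poly}(\Lambda)$. ∎

### 7.3 Proof of Theorem 5.1

If $TV=I$, then $T^{\otimes\ell}V^{\otimes\ell}=I$. The loss in tolerance in Proposition 3.1 is a constant for $T$, and is polynomial in $c^\ell$ for $T^{\otimes\ell}$. Thus [E1] implies [E2] and [E3].

From now on, suppose that $T$ is not invertible.

**Failure of [E2].** Rank is multiplicative under tensor products, so $\rho(T^{\otimes\ell})\ge(c/(c-1))^\ell$. For some $\ell=O_T(\log d)$ this exceeds $d\log(2c^\ell)$. Theorem 4.2 with $K=\lfloor\kappa d/2\rfloor$ gives cost $2^{\Omega(d)}$ at margin $(c^\ell d)^{-2}$.

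**Failure of [E3].** The coefficients of a linear dependency among the rows sum to zero. So there are label distributions $\pi^+$ and $\pi^-$ with disjoint supports and
$$\sum_y\pi^+_yT_y=\sum_y\pi^-_yT_y=:q.$$
Let $\sigma(y)=1$ on the support of $\pi^+$, and $\sigma(y)=-1$ elsewhere. We construct a class in which $\sigma(Y)$ reveals the target, while the annotation hides it.

*The class.* Let $n$ be large, and put $N=2^n$, $\eta=1/(3\sqrt n)$ and $L=\lceil C_3n^2\rceil$. In a dimension $n'=\mathrm{poly}(n)$ with $n'\ge4n$, choose unit vectors $k_1,\dots,k_N$ with $|\langle k_i,k_j\rangle|\le1/L$ for $i\ne j$. Random unit vectors have this property.

For each $x\in\{0,1\}^n$, independently draw $b_x\sim N(0,I_{n'})$, and put $g_{ix}=\langle k_i,b_x\rangle$. Then draw all labels $h_i(x)$ independently, from $\pi^+$ if $g_{ix}\ge0$ and from $\pi^-$ otherwise. The class is $\{h_1,\dots,h_N\}$.

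Define
$$f_i(x,y)=\sigma(y)g_{ix}+\eta(1-g_{ix}^2),\qquad U_i(x)=T_{h_i(x)}-q.$$
For a set $S$ of $L$ indices, call $x$ *exceptional for $S$* if $L^{-1}\sum_{i\in S}f_i(x,y)>\eta/4$ for some $y$. With probability tending to one, the following all hold.

- (a) $|g_{ix}|\le1/\eta$ and $|b_x|\le2\sqrt{n'}$ for all $i$ and $x$.
- (b) Every $S$ has fewer than $2L$ exceptional points.
- (c) For all $i\ne j$, we have $|N^{-1}\sum_x\langle U_i(x),U_j(x)\rangle|\le N^{-1/3}$, and $h_i,h_j$ disagree on at least $2/5$ of the cube.

Property (a) follows from Gaussian tails and a union bound.

For (b), fix $S$ and $x$. The vector $(g_{ix})_{i\in S}$ is Gaussian with unit variances and covariance of operator norm at most $2$. If $x$ is exceptional, then
$$\Big|L^{-1}\sum_{i\in S}g_{ix}\Big|>\eta/8\qquad\text{or}\qquad L^{-1}\sum_{i\in S}g_{ix}^2<7/8.$$
By the Gaussian tail bound and the Hanson–Wright inequality, this has probability at most $2e^{-L\eta^2/256}+2e^{-\Omega(L)}\le N^{-2}$ when $C_3$ is large. Different points are independent, so $S$ has at least $2L$ exceptional points with probability at most $N^{2L}N^{-4L}$. A union bound over the at most $N^L$ sets $S$ proves (b).

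For (c), the vectors $U_i(x)$ are independent, centered and bounded once the $b_x$ are fixed. Also, the signs of $g_{ix}$ and $g_{jx}$ differ with probability at least $0.45$, independently over $x$. Hoeffding's inequality gives both claims.

Fix an outcome that satisfies (a)–(c).

*Learning from gold labels.* By (a), $|f_i|\le3/\eta$ and
$$f_i(x,h_i(x))=|g_{ix}|-\eta g_{ix}^2+\eta\ge\eta.$$
So the target index satisfies $\mathbb Ef_i(X,Y)\ge\eta$.

Suppose first that every instance has probability at most $a=\eta^2/(24L)$. By (b), every $S$ satisfies
$$L^{-1}\sum_{i\in S}\mathbb Ef_i(X,Y)\le\eta/4+2La\cdot3/\eta=\eta/2.$$
Hence fewer than $L$ indices have $\mathbb Ef_i(X,Y)>\eta/2$.

All $N$ of these expectations are determined by $\mathbb E[\sigma(Y)b_X]$ and $\mathbb E[b_Xb_X^{\mathsf T}]$. They can therefore be estimated simultaneously, to within $\eta/8$, at cost $\mathrm{poly}(n)$. Keep the indices whose estimate is at least $3\eta/4$. This list has fewer than $L$ elements and contains the target. One more query per element selects a classifier of risk at most $\varepsilon$.

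For a general distribution, first find a set of $O(1/(a\varepsilon))$ instances that contains every instance of probability at least $a\varepsilon/4$. To do so, query the probabilities of prefixes with tolerance $a\varepsilon/16$, and extend only those with estimate at least $a\varepsilon/8$. Query and memorize the labels of these instances.

Next estimate the remaining mass to within $\varepsilon/4$. If the estimate is at most $\varepsilon/2$, stop. Otherwise the remaining mass is at least $\varepsilon/4$, so the conditional distribution on the remaining instances has all atoms at most $a$. The previous procedure applies to it, and the total cost is $\mathrm{poly}(n,1/\varepsilon)$.

*Hardness from annotations.* Let $X$ be uniform, and let $P_0$ draw $O\sim q$ independently of $X$. For target $h_i$,
$$P_i\psi-P_0\psi=N^{-1}\sum_x\langle\psi(x,\cdot),U_i(x)\rangle.$$
By (c) and the Cauchy–Schwarz step in (9),
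$$\mathbb E_i|P_i\psi-P_0\psi|\le\sqrt s\,(2/N+N^{-1/3})^{1/2}.$$
Also by (c), a fixed classifier has risk below $1/5$ for at most one target. Lemma 7.1 shows that a learner of cost $N^{1/13}$ has expected risk at least $1/5-o(1)$ on some target. ∎

### 7.4 Proof of Theorem 5.3

Let $c=p(p+1)$ and $\Delta=2n/c$. For a secret $\mathbf s$, let $j(\xi)$ be $\lfloor\langle\mathbf s,\xi\rangle/\Delta\rfloor$, clipped to $[-c/2,\,c/2-1]$. The target label is
$$(j\bmod p,\ j\bmod(p+1)).$$
By the Chinese remainder theorem, distinct values of $j$ give distinct labels. The scores (8) show that the target is a linear classifier.

Convert each challenge sample $(a,b)$, with $b\in[0,1)$, as follows.

1. Choose a modulus $r\in\{p,p+1\}$ uniformly, and put $\tau=1/(r\Delta)\ge n$.
2. Draw $\xi\sim N(0,I_n)$ conditioned on $\tau\xi\equiv a\pmod1$. This is a product of one-dimensional discrete Gaussians, so it can be sampled efficiently.
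3. Output the instance $(\xi,1)$, with annotation $\lfloor rb\rfloor$ from the annotator with modulus $r$.

By Poisson summation, if $\xi$ is standard Gaussian then $\tau\xi\bmod1$ is within $O(ne^{-2\pi^2\tau^2})$ of uniform in total variation. Up to this negligible error, the generated $\xi$ is therefore standard Gaussian and independent of $r$ and of the LWE noise $e$.

In the LWE case, $b\equiv\tau\langle\mathbf s,\xi\rangle+e\pmod1$, because $\mathbf s$ is an integer vector. Hence
$$\lfloor rb\rfloor\equiv\big\lfloor\langle\mathbf s,\xi\rangle/\Delta+re\big\rfloor\pmod r.$$
This is the correct annotation unless clipping occurs or adding $re$ crosses an integer. Clipping has probability at most $2e^{-n/2}$. The fractional part of $\langle\mathbf s,\xi\rangle/\Delta$ has density at most $2$, so a crossing has probability $O(pn^{-A})$.

Suppose a polynomial-time learner uses $M$ examples and reaches expected accuracy $\alpha_0>0$. Choose the constant $A$ so that $Mpn^{-A}\to0$. Convert $M+1$ challenge samples and train on the first $M$. Accept if the learned classifier agrees with the last annotation.

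In the LWE case, we accept with probability at least $\alpha_0-o(1)$. In the uniform case, the last annotation is uniform on $\mathbb Z_r$ given everything else, so we accept with probability at most $1/p$. This contradicts the assumption. ∎

## References

[1] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[2] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

[3] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[5] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[6] T. Cour, B. Sapp, B. Taskar. Learning from partial labels. *JMLR*, 2011.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

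[8] I. Diakonikolas, D. M. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[9] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[10] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. *ICML*, 2025.

[11] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[12] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

[13] G. Freud. A certain inequality of Markov type. *Dokl. Akad. Nauk SSSR* 197, 1971.

[14] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

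[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[16] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] L.-P. Liu, T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

[19] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

[20] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] B. van Rooyen, R. C. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

[23] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[24] K. Wang, Q. Ning, D. Roth. Learnability with indirect supervision signals. *NeurIPS*, 2020. arXiv:2006.08791.
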